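# The Query Complexity of Globally Solving Minimax Bilevel Market Models with a Fixed Number of Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang, Dai and Tong describe market clearing by a minimax bilevel problem. Its upper level contains the term $\lambda^T(Ax+By-c)$, and its lower level answers the price vector $\lambda$ with an exchange $y$. We determine, up to logarithmic factors, how many lower-level solves are needed for a global solution with approximation factor $\alpha$ and additive error $\epsilon$. We assume a fixed number $n\ge2$ of prices in a ball, bounded convex data, a nonnegative upper-level cost, a lower level linear in the prices, and $B+B^T\succ0$.

Firstly, for $B=I$ the answer is $\epsilon^{-n}$ when $\alpha=1$, and $1+(e^{-\alpha}/\epsilon)^{(n-2)/2}$ when $\alpha\ge2$. Secondly, for every fixed $B$ that is not a multiple of the identity, it is $\epsilon^{-n}$ however large $\alpha$ is. We also give the formula connecting these regimes, except for unbounded $\alpha$ when $B$ is at distance comparable to $\epsilon$ from the identity. Finally, if $B=I$, $\alpha\ge2$ and only $x$ is requested, the answer drops to $1+(e^{-\alpha n/(n-1)}/\epsilon)^{(n-2)/2}$. For $n\ge3$, finding a good decision can therefore take exponentially fewer queries than finding it together with a comparably good worst-case price.

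## 1. Introduction

A network operator usually learns the costs of other participants by posting prices and observing their responses. Hu, Wang, Dai and Tong [14] introduced minimax bilevel problems to model this interaction. We study the price-coupled case
$$
\begin{aligned}
\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y,\ \lambda\in\Lambda}\quad & f(x,y,\lambda):=\bar f(x)+\lambda^T(Ax+By-c)\\
\text{s.t.}\quad & y\in\operatorname*{arg\,min}_{z\in\mathcal Y}\ g(z,\lambda):=g_0(z)+\lambda^Tz,
\end{aligned}\tag{1.1}
$$
where $\mathcal Y,\Lambda\subset\mathbb R^n$, the three sets are convex and compact, and $\bar f,g_0$ are convex. The inner maximization is nonconcave, and the lower level may have many solutions.

### 1.1. Background

**Market clearing.** In the main application of [14], $x$ is the dispatch of a distribution system, $y$ is its exchange with a microgrid, and $\lambda$ prices the balance equations. When $B=I$, the microgrid pays for exactly the quantities that enter these equations. Each lower-level solve is one round of communication.

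**Global solutions.** The paper [14] gives an ideal penalty method whose accumulation points are global minimax points, but which requires global solutions of nonconvex subproblems. It then turns to $\epsilon$-KKT points and leaves the intrinsic complexity open. We ask how many rounds a global solution of (1.1) takes, and how many can be saved by accepting an approximation factor.

### 1.2. Related works

**Bilevel and minimax optimization.** The value-function penalty of [14] follows Lu and Mei [17]. Their complexity bounds concern stationarity. Bernasconi et al. [3] proved that even stationarity needs exponentially many queries in general nonconvex-nonconcave problems. Sugishita and Carvalho [20] proved NP-completeness of exact bilevel linear and pricing problems with one upper-level variable.

**Bilevel pricing.** For $B=I$, the inner problem is a price-setting problem of the kind introduced by Labbé, Marcotte and Savard [16]. With unrestricted prices, its value is the Haraux function of a subdifferential [9]. Logarithmic approximation factors are known for related models [2, 5, 6]. We borrow from that literature the search along a ray of prices and the use of equal-revenue instances.

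**Pricing with queries.** Roth, Ullman and Wu [19] maximized profit efficiently for homogeneous valuations. The closest query bounds known to us are those of Ji, Mehta and Telgarsky [15]. For one buyer with a separable valuation, they showed that additive error $\epsilon$ in revenue costs $\Theta(n/\epsilon)$ queries. Multiplicative guarantees for a single random value are studied in [21]. We assume neither separability nor homogeneity.

**Convex geometry.** Our algorithm adapts the projection construction of Dudley [11] and Bronshtein and Ivanov [7] to thin bodies, where savings are also known from [1]. We use cutting planes [12, 18], with approximate separation as in [8]. Section 4 adapts the classical use of Helly's theorem to find central points [10].

### 1.3. Contributions

Let $\beta=\min_{s\ge0}\|sB-I\|$. Under Assumption 2.1 and for fixed $n\ge2$, we prove the following upper and lower bounds, which match up to powers of $\ln(1/\epsilon)$. Here $C_0$ is a constant.

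| Output | Coupling | Factor | Queries |
|---|---|---|---|
| $(x,y,\lambda)$ | any | $\alpha=1$ | $\epsilon^{-n}$ |
| $(x,y,\lambda)$ | $B=I$ | $1+\epsilon\le\alpha\le2$ | $(\alpha-1)^{-(n+2)/2}\epsilon^{-(n-2)/2}$ |
| $(x,y,\lambda)$ | $B=I$ | $\alpha\ge2$ | $1+(e^{-\alpha}/\epsilon)^{(n-2)/2}$ |
| $(x,y,\lambda)$ | $\beta\ge C_0\epsilon$ | $\alpha\ge2$ | $\beta^{(n+2)/2}\epsilon^{-n}$ |
| $x$ only | $B=I$ | $\alpha\ge2$ | $1+(e^{-\alpha n/(n-1)}/\epsilon)^{(n-2)/2}$ |

Firstly, we turn the penalty approach into a finite global method. It solves the penalty problem on a small family of hyperplanes and returns exactly feasible points.

Secondly, we show that the outer minimization has its own approximation threshold. For $B=I$, polylogarithmically many queries give a decision with factor $(1-1/n)\ln(1/\epsilon)$. A full solution with that factor needs about $\epsilon^{-(n-2)/(2n)}$ queries.

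Finally, we prove the lower bounds for randomized algorithms and for each admissible matrix $B$ separately.

### 1.4. Organization

Section 2 states the assumptions and theorems. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds. Section 6 discusses applications, and Section 7 concludes. The appendices contain the longer calculations.

### 1.5. Notations

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^n$, $\partial$ for the superdifferential of a concave function, and $L=\ln(1/\epsilon)$. Constants depend only on $n$ and on the number $\bar\beta$ below, and $\epsilon$ is smaller than such a constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide constant powers of $L$.

Let $\Phi(x)$ be the value of the inner maximization in (1.1), and let $\Phi^*=\min_{\mathcal X}\Phi$.

**Definition 1.1.** Let $\alpha\ge1$. A point $x\in\mathcal X$ is an *$(\alpha,\epsilon)$-decision* if $\Phi(x)\le\alpha\Phi^*+\epsilon$. A feasible triple $(x,y,\lambda)$ is an *$(\alpha,\epsilon)$-solution* if, in addition, $\Phi(x)\le\alpha f(x,y,\lambda)+\epsilon$.

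The $(1,0)$-solutions are the global minimax points of [14].

## 2. Problem properties and main results

**Assumption 2.1.**

1. $n\ge2$ and $\Lambda=\mathbb B$. The set $\mathcal Y\subset\mathbb B$ is nonempty, convex and compact, and $g_0:\mathcal Y\to\mathbb R$ is convex and lower semicontinuous.
2. $\beta:=\|B-I\|=\min_{s\ge0}\|sB-I\|\le\bar\beta<1$.
3. $\mathcal X$ is nonempty, convex and compact, and $\bar f:\mathcal X\to[0,1]$ is convex and continuous. Moreover, $u(x):=B^{-1}(c-Ax)\in\mathbb B$ on $\mathcal X$.

**Remark 2.2.** Whenever $B+B^T\succ0$, multiplying $f$ by a positive number gives (2) for some $\bar\beta$. The quantity $\beta$ is Gustafson's operator sine [13].

Some positivity is necessary. Suppose that $\xi^TB\xi<0$ for a unit vector $\xi$. Take $\bar f=0$, $u=0$, $\mathcal Y=\operatorname{conv}\{0,-\xi\}$ and $g_0(z)=-\xi^Tz$. Then $\Phi^*\ge-\xi^TB\xi>0$, although $y=0$ is optimal at every price. Responses need not distinguish this instance from $\mathcal Y=\{0\}$.

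The lower-level value $V(\lambda)=\min_{z\in\mathcal Y}g(z,\lambda)$ is concave and $1$-Lipschitz, and the lower-level solution set is $\partial V(\lambda)$. A *query* at $\lambda\in\Lambda$ returns $V(\lambda)$ and some $y\in\partial V(\lambda)$. An algorithm knows $\mathcal X,\bar f,A,B,c$ and must work for every valid choice of responses. We count only queries, in the worst case, and charge at least one.

Put $G=B^T$ and $E=G-I$. We call $\langle G\lambda,y-u\rangle$ the *payment* of $(y,\lambda)$ at $u$. Define
$$
R(u)=\max_{\lambda\in\Lambda,\ y\in\partial V(\lambda)}\langle G\lambda,y-u\rangle,\qquad
\phi(u)=\min\{\bar f(x):x\in\mathcal X,\ u(x)=u\}.
$$
Both functions are convex and lower semicontinuous. On $U=u(\mathcal X)$ we have $0\le R\le4$ and $0\le\phi\le1$. Moreover,
$$\Phi(x)=\bar f(x)+R(u(x)),\qquad \Phi^*=\min_U(\phi+R).$$

**Theorem 2.3.** *Let Assumption 2.1 hold, and fix $B$. Let $Q$ be the number of queries needed to find an $(\alpha,\epsilon)$-solution. Set*
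$$\sigma=\min\Big\{1,\ \beta+\frac{\alpha\epsilon}{\alpha-1}\Big\},$$
*with $\sigma=1$ for $\alpha=1$. There is a constant $C_0$ such that:*

*(a) If $\alpha\le2$ or $\beta\ge C_0\epsilon$, then $Q=\tilde\Theta\big(\sigma^{(n+2)/2}\epsilon^{-n}\big)$.*

*(b) If $\alpha\ge2$ and $\beta\le\epsilon/24$, then $Q=\tilde\Theta\big(1+(e^{-\alpha}/\epsilon)^{(n-2)/2}\big)$.*

*The upper bound in (a) and the lower bound in (b) hold for all $\alpha$ and $\beta$. The upper bounds are deterministic. The lower bounds hold for randomized algorithms with success probability $1/2$.*

**Theorem 2.4.** *Let Assumption 2.1 hold with $B=I$, and let $\alpha\ge2$. The number of queries needed to find an $(\alpha,\epsilon)$-decision is*
$$\tilde\Theta\Big(1+\big(e^{-\alpha n/(n-1)}/\epsilon\big)^{(n-2)/2}\Big).$$
*The upper bound is deterministic. The lower bound also holds for randomized algorithms that guarantee $\mathbb E\,\Phi(x)\le\alpha\Phi^*+\epsilon$.*

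## 3. Model analysis and algorithm

Fix $u\in U$, abbreviate $R=R(u)$, and set
$$W(\lambda)=V(\lambda)-V(0)-\langle u,\lambda\rangle.$$
This function is concave and $2$-Lipschitz, with $W(0)=0$. The payments are the numbers $\langle G\lambda,p\rangle$ with $p\in\partial W(\lambda)$.

### 3.1. The penalty problem

For $0<\eta<1$ and an integer $K\ge1$, define
$$M=I-\eta G,\qquad\theta=(1-\eta)^K,\qquad D(\lambda)=W(\lambda)-W(M^K\lambda).$$
Let $\iota=0$ if $K=1$, and $\iota=1$ otherwise.

For $K=1$, this is the penalty function of [14] with parameter $\rho=1/\eta$, because
$$\max_{y\in\mathcal Y}\{f(x,y,\lambda)-\rho(g(y,\lambda)-V(\lambda))\}=\bar f(x)+\rho D(\lambda)\quad\text{when }u(x)=u.$$
Larger $K$ will trade accuracy for fewer queries.

**Lemma 3.1.**

*(a) $\|M^K\|\le\min\{1,\theta+\beta\}$. If $\lambda\in\Lambda$ and $D(\lambda)\ge0$, then $W(\lambda)\ge-2\beta$.*

*(b) If $R$ is attained at the price $\lambda^*$ and $0\le s\le\eta$, then*
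$$D((I-sG)\lambda^*)\ge(1-\theta)\big[(1-\eta)R-4\beta(\eta+\iota)\big].$$

*(c) If $v\in\Lambda$ and queries at $Mv,\dots,M^Kv$ return payments at most $\hat R$, then*
$$D(v)\le\frac{K\eta}{1-\eta}(\hat R+4\eta\beta).$$

*Proof.* (a) Since $M=(1-\eta)I-\eta E$, the binomial formula and convexity in $\beta$ give
$$\|M^K-\theta I\|\le(1-\eta+\eta\beta)^K-\theta\le\beta(1-\theta).\tag{3.1}$$
This bounds $\|M^K\|$. It also gives $W(M^K\lambda)\ge\theta W(\lambda)-2\beta(1-\theta)$, so $D(\lambda)\le(1-\theta)(W(\lambda)+2\beta)$.

(b) Write $\lambda_s=(I-sG)\lambda^*$ and $s'=s+(1-\theta)(1-s)$. The concave function $s\mapsto W(\lambda_s)$ has slopes at most $-R$ for $s\ge0$. Thus $W(\lambda_s)-W(\lambda_{s'})\ge(1-\theta)(1-\eta)R$.

By (3.1), $\|M^K-I+(1-\theta)G\|\le2\iota\beta(1-\theta)$. Also $G\lambda_s=(1-s)G\lambda^*-sEG\lambda^*$ and $\|EG\|\le2\beta$. Hence
$$\|M^K\lambda_s-\lambda_{s'}\|\le2\beta(1-\theta)(\eta+\iota),$$
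and the claim follows because $W$ is $2$-Lipschitz.

(c) Let $v_k=M^kv$, and let $p_k\in\partial W(v_k)$ come from the query. Then $W(v_{k-1})-W(v_k)\le\eta\langle p_k,Gv_{k-1}\rangle$, while
$$(1-\eta)\langle p_k,Gv_{k-1}\rangle=\langle p_k,Gv_k\rangle+\eta\langle p_k,EGv_{k-1}\rangle\le\hat R+4\eta\beta.$$
Sum over $k$. ∎

### 3.2. Two subroutines

Grünbaum's inequality [12] states that a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume.

**Lemma 3.2.** *Let $\psi$ be convex and lower semicontinuous, with oscillation at most $H$, on a known compact convex set $C\subset\mathbb R^n$. Suppose that a call at $v\in C$ returns a convex function $\psi_v\le\psi$. For $0<\delta\le H/2$, a point $v$ with $\psi_v(v)\le\min_C\psi+\delta$ can be found with $O(\ln(H/\delta))$ calls.*

*Proof.* Let $m=\dim C$, which we may assume positive. Call at the centroid $v$ of the current set, and retain its part in $\{\psi_v<\psi_v(v)\}$. This convex part omits $v$, so the volume shrinks by a factor of at most $1-1/e$.

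Once the volume is below $(\delta/H)^m\operatorname{vol}C$, some point $w\in v^*+(\delta/H)(C-v^*)$ has been discarded, where $v^*$ minimizes $\psi$. At that step, $\psi_v(v)\le\psi_v(w)\le\psi(v^*)+\delta$. Return the called point with the least $\psi_v(v)$. ∎

A *slice* is the intersection of $\Lambda$ with a hyperplane $\lambda_i=\text{const}$. We identify it with a centered ball of radius at most one in $\mathbb R^{n-1}$.

**Lemma 3.3.** *Let $C$ be a slice, $\epsilon^3\le\delta\le S\le6$ and $0\le\kappa\le2$. With*
$$\tilde O\big(\sqrt{S/\delta}\,(1+\kappa/\delta)^{(n-2)/2}\big)$$
*queries, one can compute a set $P\subset C$ of at most this size with the following property. Whenever $\|q\|\le\kappa$ and $W-\langle q,\cdot\rangle$ has a maximizer $z^*$ on $C$ with $|W(z^*)|\le S$, some point of $P$ maximizes this function on $C$ within $\delta$.*

*Proof.* See Appendix A. ∎

### 3.3. A sliced penalty method

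For $l=0,\dots,\lceil\log_2(4/\epsilon)\rceil$, let $w_l=(1-\bar\beta)\eta2^{-l-1}/\sqrt n$. Let $\mathcal C_\eta$ consist of the slices $\lambda_i=kw_l$ with $1\le i\le n$, $k\in\mathbb Z$ and $|kw_l|\le2^{-l}$. There are $O(L/\eta)$ of them.

**Algorithm 3.1 (sliced penalty method).** Input: $u,\alpha,\epsilon$.

1. Use Lemma 3.2 to find $\lambda^0\in\Lambda$ with $W(\lambda^0)\ge\max_\Lambda W-\epsilon$. Set $S=W(\lambda^0)+2\beta+2\epsilon$.
2. Query $0$ and $2^{-k}\lambda^0$ for $1\le k\le\lceil\log_2(1/\epsilon)\rceil$. Let $R_0\ge0$ be the largest payment.
3. Choose parameters by one of two rules.
   - (A) For $1\le\alpha\le2$: $\tau=(\alpha-1)R_0+\epsilon$, $\eta=\tau/(7S)$, $K=1$, $\delta=\eta^2S$.
   - (B) For $2\le\alpha\le L$ and $\beta\le\epsilon/12$: $\eta=1/(8\alpha)$, $K=\lfloor(\alpha-1)/\eta\rfloor$, $\delta=\epsilon/6+R_0/30$.
4. For each slice in $\mathcal C_\eta$, compute $P$ by Lemma 3.3 with $\kappa=2\|M^K\|$. Query $Mv,\dots,M^Kv$ for every $v\in P$.
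5. Return the observed pair $(y,\lambda)$ with the largest payment $\hat R$.

**Proposition 3.4.** *Algorithm 3.1 guarantees $\hat R\ge0$ and $R\le\alpha\hat R+\epsilon$. It uses $\tilde O(\sigma^{(n+2)/2}\epsilon^{-n})$ queries under (A), and $\tilde O(1+(e^{-\alpha}/\epsilon)^{(n-2)/2})$ under (B).*

*Proof.* For $\lambda\in\Lambda$ and $p\in\partial W(\lambda)$, we have
$$W(2\lambda)-W(\lambda)\le\langle p,\lambda\rangle\le W(\lambda),\qquad|\langle p,E\lambda\rangle|\le2\beta.$$
Apply these inequalities at an optimal pair and along the ray in Step 2. They give
$$R+\epsilon\le\max_\Lambda W+2\beta+\epsilon\le S\le6,\qquad S=O\big(L(R_0+\beta+\epsilon)\big).\tag{3.2}$$

The guarantee is immediate if $R\le\epsilon$. Otherwise an optimal price satisfies $\|\lambda^*\|\ge\epsilon/4$. Choose $l$ with $2^{-l-1}\le\|\lambda^*\|\le2^{-l}$. The segment $\{(I-sG)\lambda^*:0\le s\le\eta\}$ lies in $2^{-l}\mathbb B$ and has length at least $\sqrt n\,w_l$. It therefore meets some $C\in\mathcal C_\eta$. We claim that
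$$(1-\theta)\big[(1-\eta)R-4\beta(\eta+\iota)\big]\le\max_CD\le\frac{K\eta}{1-\eta}(\hat R+4\eta\beta)+\delta.\tag{3.3}$$

The first inequality is Lemma 3.1(b). For the second, let $z^*$ maximize $D$ on $C$. We may assume $D(z^*)\ge0$, so $|W(z^*)|\le S$ by Lemma 3.1(a). As in Toland's duality [22], linearize the subtracted term. A supergradient $q$ of $W\circ M^K$ at $z^*$ satisfies $\|q\|\le\kappa$, and
$$D(z^*)\ge D(z)\ge W(z)-W(M^Kz^*)-\langle q,z-z^*\rangle\qquad(z\in C),$$
with equality at $z^*$. Thus $z^*$ maximizes $W-\langle q,\cdot\rangle$ on $C$. Lemma 3.3 gives $v\in P$ with $D(v)\ge D(z^*)-\delta$, and Lemma 3.1(c) proves (3.3).

*Rule (A).* Inequality (3.3) yields
$$R\le\hat R+2\eta R+8\eta\beta+\delta/\eta\le\hat R+7\eta S=\hat R+\tau\le\alpha\hat R+\epsilon.$$
The number of queries is
$$\tilde O\big(\eta^{-2}\delta^{-(n-2)/2}\big)=\tilde O\big((S/\tau)^{(n+2)/2}\tau^{-(n-2)/2}\big).$$
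Now use $\tau\ge\epsilon$ and $S/\tau=O(L\sigma/\epsilon)$, which follows from (3.2).

*Rule (B).* Put $T=K\eta$. Then $\alpha-17/16\le T\le\alpha-1$ and $\theta\le e^{-T}\le1/2$. Moreover,
$$\frac T{1-\theta}\le\frac T{1-e^{-T}}\le\alpha-1+\frac1{e-1}\le(1-\eta)^2(\alpha-0.1).$$
So (3.3) gives $R\le(\alpha-0.1)\hat R+3\delta+6\beta\le\alpha\hat R+\epsilon$. For the query bound, note that $1/\eta=O(L)$, $K=O(L^2)$, $S/\delta=O(L)$ and $\kappa/\delta=O(1+e^{-\alpha}/\epsilon)$. ∎

Since $\hat R\ge0$, the guarantee persists for larger $\alpha$. We may therefore cap $\alpha$ at $2$ under (A) and at $L$ under (B), without changing the order of either bound.

*Proof of the upper bounds in Theorem 2.3.* Cap $\alpha$ as above. Apply Lemma 3.2 to $\phi+R$ on $U$, with accuracy $\epsilon/(2\alpha)$. A call at $u$ runs Algorithm 3.1 with tolerance $\epsilon/2$ and returns the minorant $\phi(\cdot)+\langle G\lambda,y-\cdot\rangle$.

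After $O(L)$ calls, take the selected $u$ with its pair $(y,\lambda)$, and an $x$ attaining $\phi(u)$. Then $0\le f(x,y,\lambda)\le\Phi^*+\epsilon/(2\alpha)$. Since $\bar f\ge0$,
$$\Phi(x)\le\alpha f(x,y,\lambda)+\epsilon/2\le\alpha\Phi^*+\epsilon.\qquad∎$$

## 4. A method for the minimizing variable alone

Let $B=I$. If no worst-case price is required, the operator can hedge among the lower levels that remain possible after its queries.

Theorem 2.3(b) already gives the upper bound of Theorem 2.4 for $\alpha\le15$ and for $\alpha\ge L$. In the remaining range, set
$$\nu=1-1/n,\qquad a=(\alpha-13)/\nu\in[2,2L],\qquad\epsilon'=\epsilon/\alpha,\qquad\eta=1/(2a).$$
To *evaluate* $u$ means to run Algorithm 3.1 under rule (B) with factor $a$, capped if necessary, and tolerance $\epsilon'$. This yields an affine function $\ell_u\le R$ with
$$\ell_u(u)\ge0,\qquad R(u)\le a\,\ell_u(u)+\epsilon'.\tag{4.1}$$

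Let $m=\dim U$, which we may assume positive. For a convex body $C\subset U$ with centroid $\bar u$, there is a set $P$ of $O(a^n)$ points with
$$(1-2\eta)C+2\eta\bar u\ \subset\ \operatorname{conv}P\ \subset\ (1-\eta)C+\eta\bar u.\tag{4.2}$$
To see this, translate $\bar u$ to $0$ and take an $\eta$-net of $(1-\eta)C$ in the norm with unit ball $C\cap-C$. The classical inclusion $-C\subset mC$ bounds its size. Then $(1-\eta)C\subset\operatorname{conv}P+\eta C$, and subtracting support functions gives (4.2).

**Algorithm 4.1 (collecting information).** Query $\lambda=0$, with response $y_0$. For each level $t=\epsilon'(1+1/a)^k\le10$, $k\ge0$, start with $C=U$ and repeat:

1. If $\operatorname{vol}C<(\epsilon'/5)^m\operatorname{vol}U$, abandon the level.
2. Evaluate all points of a set $P$ satisfying (4.2).
3. If $\phi(u)+\ell_u(u)\le t$ for every $u\in P$, accept the level. Otherwise choose a violating $u$ and replace $C$ by $C\cap\{\phi+\ell_u\le t\}$.

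A violating $u$ is the centroid of $u+\eta(C-\bar u)\subset C$. Each cut therefore removes at least a fraction $\eta^m/e$ of the volume. The total number of evaluations is $\tilde O(1)$.

Call a lower level *consistent* if it satisfies Assumption 2.1 and admits all the observed answers. We index the consistent lower levels by $j$, with functions $R_j$ and optimal values $\Phi_j^*$. Evaluations are deterministic, so every $R_j$ satisfies $\ell_u\le R_j$ and (4.1). Let $t_j$ be the least level that is at least $\Phi_j^*+\epsilon'$.

**Lemma 4.1.** *For every consistent $j$, there is $w_j\in U$ such that*
$$\phi(w_j)\le t_j,\qquad R_j(w_j)\le3t_j,\qquad R_i(w_j)\le(a+1)t_j\ \text{ for all consistent }i.$$

*Proof.* Let $u_j^*$ minimize $\phi+R_j$. At level $t_j$, the set $u_j^*+(\epsilon'/5)(U-u_j^*)$ is never cut, so the level is accepted. By (4.1) and convexity, $\phi\le t_j$ and $R_i\le(a+1)t_j$ on the final set $\operatorname{conv}P$. By (4.2), this set contains both $\bar u$ and $w_j=(1-1/a)u_j^*+\bar u/a$. Finally, $R_j(w_j)\le t_j+(a+1)t_j/a\le3t_j$. ∎

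**Lemma 4.2.** *There is a single point $w\in U$ with $\phi(w)+R_j(w)\le(\nu a+8)t_j$ for every consistent $j$.*

*Proof.* Let $t_*=\min_jt_j$, with corresponding point $w_*$. Define
$$A_0=\{u\in U:\phi(u)\le4t_*\},\qquad A_j=\{u\in\mathbb R^n:R_j(u)\le(\nu(a+1)+3)t_j\}.$$
Any common point has the required property. The sets are closed and convex, and $A_0$ is compact. By Helly's theorem, it suffices that every $n+1$ of them intersect.

Concavity of $V$ gives $\langle\lambda,y-y_0\rangle\le0$ for all $y\in\partial V(\lambda)$. Hence $y_0$ lies in every $A_j$ with $j\ne0$. It remains to show that any $n$ of these sets, say $A_1,\dots,A_n$, meet in $A_0$.

If $t_1,\dots,t_n\ge2t_*$, then $w_*$ works, since $\nu\ge1/2$. Otherwise choose $T>0$ so that the weights $\theta_j=(T/t_j-\nu)_+$ sum to one. Jensen's inequality gives
$$\sum_{j=1}^n\theta_jt_j=T\sum_{j=1}^n\frac{\theta_j}{\theta_j+\nu}\le\frac{T}{1/n+\nu}=T.$$
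Also $T\le(\theta_j+\nu)t_j$ for each $j$, so $T\le4t_*$. Thus $w=\sum_j\theta_jw_j$ lies in $A_0$, and
$$R_j(w)\le3t_j+(a+1)(T-\theta_jt_j)\le(3+\nu(a+1))t_j.\qquad∎$$

*Proof of the upper bound in Theorem 2.4.* The point $w$ can be chosen from the observed answers alone. Return an $x$ attaining $\phi(w)$. The true lower level is consistent, so
$$\Phi(x)\le(\nu a+8)(1+1/a)(\Phi^*+\epsilon')\le(\nu a+13)(\Phi^*+\epsilon')=\alpha\Phi^*+\epsilon.$$
Each evaluation costs $\tilde O(1+(e^{-a}/\epsilon')^{(n-2)/2})$ queries, and $a=\alpha n/(n-1)-O(1)$. ∎

## 5. Lower bounds

### 5.1. Removing responses from the lower level

An *admissible family* is a nonempty closed set $\mathcal L$ of affine functions on $\mathbb R^n$ whose slopes have norm at most $1/2$ and whose constant terms are bounded below. Set $V_{\mathcal L}=\min_{\ell\in\mathcal L}\ell$. Its superdifferential is the convex hull of the active slopes. We associate with $\mathcal L$ the lower level
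$$\mathcal Y=\mathbb B,\qquad g_0(z)=\max_{\lambda\in\mathbb R^n}\Big\{V_{\mathcal L}(\lambda)-\frac\epsilon4\|\lambda\|^2-\lambda^Tz\Big\}.\tag{5.1}$$
This $g_0$ is convex, with a $(2/\epsilon)$-Lipschitz gradient. On $\Lambda$, the value function is $V_{\mathcal L}-\frac\epsilon4\|\cdot\|^2$ and the responses are $\partial V_{\mathcal L}(\lambda)-\frac\epsilon2\lambda$. The quadratic term lowers each payment by an amount in $[0,\epsilon]$.

Call admissible subfamilies $\mathcal L_1,\dots,\mathcal L_N\subset\mathcal L$ *separated* if each member of $\mathcal L$ is missing from at most one of them. Write $\Phi_0^*$ and $\Phi_k^*$ for the optimal values belonging to $\mathcal L$ and $\mathcal L_k$.

**Lemma 5.1.** *For separated subfamilies, responses can be chosen so that the following hold.*

*(a) A deterministic algorithm with $q$ queries has the same run on $\mathcal L_k$ as on $\mathcal L$ for all but $(n+1)q$ indices $k$.*

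*(b) Suppose that $\mathcal X$ is a point and $\Phi_k^*>\alpha\Phi_0^*+\epsilon$ for all $k\ge1$. Then finding an $(\alpha,\epsilon)$-solution with probability $1/2$ takes $\Omega(N)$ queries.*

*Proof.* (a) By Carathéodory's theorem, each answer for $\mathcal L$ involves at most $n+1$ active functions. It stays valid for every $\mathcal L_k$ containing them. Give the same answer whenever it is valid.

(b) Let $(y,\lambda)$ be the output on $\mathcal L$. For all but one $k$, we have $V_{\mathcal L_k}(\lambda)=V_{\mathcal L}(\lambda)$, and hence $\partial V_{\mathcal L_k}(\lambda)\subset\partial V_{\mathcal L}(\lambda)$. For these $k$, that output is infeasible or has objective value at most $\Phi_0^*$, so it fails. A deterministic algorithm thus succeeds on at most $(n+1)q+1$ subfamilies. Average over the random seed. ∎

The same argument covers queries for $g_0(z)$ and $\nabla g_0(z)$, because by (5.1) they too are certified by one value and supergradient of $V_{\mathcal L}$.

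### 5.2. Hard instances

The first construction uses families invariant under the flow $e^{-tG}$. Invariance bounds every payment, and removing a short time interval creates a larger one.

**Lemma 5.2.** *Let $r\ge0$, $h>0$ and $0<\eta\le t_0\le1/4$. For $j$ in a finite set $J$, let $\ell_j$ be affine with slope of norm at most $1/2$, and let $\|\mu_j\|\le1/2$. Suppose that*
$$\ell_i(e^{-tG}\mu_j)+rt\ge\ell_j(\mu_j)+h\quad\text{whenever }t\ge-t_0\text{ and }(i\ne j\text{ or }|t|\ge\eta).\tag{5.2}$$
*Take $\mathcal X$ to be a point, $\bar f=0$ and $u=0$. Then there is an admissible family with $\Phi_0^*\le r$ that has at least $|J|t_0/(3\eta)$ separated subfamilies with $\Phi_k^*\ge r+h/\eta-\epsilon$.*

*Proof.* Let $\mathcal L$ be the closure of the functions
$$\ell_{j,t}(\lambda)=\ell_j(e^{-tG}\lambda)+rt,\qquad j\in J,\ t\ge0.$$
It is admissible because $\|e^{-tG}\|\le1$. We have $V_{\mathcal L}(e^{-tG}\lambda)\ge V_{\mathcal L}(\lambda)-rt$. Letting $t\downarrow0$ gives $\langle p,G\lambda\rangle\le r$ for all $p\in\partial V_{\mathcal L}(\lambda)$.

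For $j\in J$ and each odd multiple $s$ of $\eta$ in $[0,t_0]$, form $\mathcal L_k$ by omitting the indices $(j,t)$ with $|t-s|<\eta$ before taking the closure. These subfamilies are separated. Condition (5.2) and the retained function $\ell_{j,s-\eta}$ give
$$V_{\mathcal L_k}(e^{sG}\mu_j)\ge\ell_j(\mu_j)+h+rs,\qquad V_{\mathcal L_k}(e^{(s-\eta)G}\mu_j)\le\ell_j(\mu_j)+r(s-\eta).$$
The flow arc between these points lies in $\Lambda$. Along it, the derivative of $V_{\mathcal L_k}$ is almost everywhere of the form $\langle p,G\lambda\rangle$ with $p\in\partial V_{\mathcal L_k}(\lambda)$. Somewhere it is at least $r+h/\eta$. ∎

**Lemma 5.3.** *There are constants $t_0\in(0,1/4]$ and $c_1>0$ such that, for every $0<\eta\le t_0$, the hypotheses of Lemma 5.2 can be met with*
$$h=c_1\varsigma\eta^2,\qquad|J|\ge c_1\varsigma^{-(n-2)/2}\eta^{-(n-1)}$$
*in each of two cases:*

*(i) $\varsigma=r>0$ and $\beta\le r\le1/32$;*

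*(ii) $\varsigma=\beta>0$ and $r=0$.*

*Proof.* See Appendix B. ∎

The second construction handles large factors and decisions. For an admissible family, write
$$\tilde R(u)=\max\{\langle\lambda,p-u\rangle:\lambda\in\Lambda,\ p\in\partial V_{\mathcal L}(\lambda)\}.$$
If $\|u\|\le1/2$, then
$$\tilde R(u)-\beta-\epsilon\le R(u)\le\tilde R(u)+\beta.\tag{5.3}$$

**Lemma 5.4.** *Let $n\ge3$, $a\ge3$ and $0<r\le e^{-a}/64$. There are $u_1,\dots,u_n\in\frac12\mathbb B$ and an admissible family with $\tilde R(u_i)\le r$ for every $i$, with the following property. It has $nN$ separated subfamilies, $N$ of each type $j=1,\dots,n$, where $N=\Omega((a^2re^a)^{-(n-2)/2})$. Each subfamily of type $j$ satisfies*
$$\tilde R(u_j)\le r,\qquad\tilde R\Big(\sum_ix_iu_i\Big)\ge(1-x_j)(a-1)r$$
*for every $x$ in the standard simplex.*

*Proof.* See Appendix B. ∎

### 5.3. Completion of the proofs

*Proof of the lower bounds in Theorem 2.3.* Set $C_0=\max\{1,4/(c_1t_0)\}$. Suppose that a case of Lemma 5.3 applies with $\varsigma\ge C_0\epsilon$ and $(\alpha-1)r\le\epsilon$. Take $\eta=4\epsilon/(c_1\varsigma)$. Then $\Phi_k^*\ge r+3\epsilon>\alpha\Phi_0^*+\epsilon$, and Lemmas 5.1 and 5.2 give
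$$Q=\Omega\big(\varsigma^{(n+2)/2}\epsilon^{-n}\big).\tag{5.4}$$

We first prove the bound in (b) for all $\alpha$ and $\beta$. It is trivial if $n=2$ or $\alpha>L$. For $\beta\ge C_0\epsilon$, it follows from (5.4) in case (ii).

Otherwise set $a=\alpha+4$ and $r=\alpha(\beta+\epsilon)=O(\alpha\epsilon)$. If $re^a>1/64$, the claimed bound is polylogarithmic and so holds. If not, apply Lemma 5.4 with $\mathcal X$ a point, $\bar f=0$, $u=u_1$ and the subfamilies of type $2$. By (5.3),
$$\Phi_k^*\ge(\alpha+3)r-\beta-\epsilon>\alpha(r+\beta)+\epsilon\ge\alpha\Phi_0^*+\epsilon.$$
Lemma 5.1 gives $Q=\tilde\Omega((e^{-\alpha}/\epsilon)^{(n-2)/2})$.

For (a), let $r_0=\min\{1,\alpha\epsilon/(\alpha-1)\}/32$, so that $\sigma\le\beta+32r_0$.

- If $r_0\ge\max\{\beta,C_0\epsilon\}$, then $\alpha\le2$ and $(\alpha-1)r_0\le\epsilon$. Use (5.4) in case (i) with $r=r_0$.
- Otherwise, if $\beta\ge C_0\epsilon$, then $\sigma\le33\beta$. Use (5.4) in case (ii).
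- In the remaining case, $\sigma=O(\epsilon)$, and $\alpha\le2$ by hypothesis. The bound in (b) gives $\tilde\Omega(\epsilon^{-(n-2)/2})$, as required. ∎

*Proof of the lower bound in Theorem 2.4.* Take $r=\epsilon$ and $a=1+(\alpha+4)n/(n-1)$. As above, we may assume $n\ge3$, $\alpha\le L$ and $re^a\le1/64$. Use Lemma 5.4, with $\mathcal X$ the standard simplex, $\bar f=0$ and $u(x)=\sum_ix_iu_i$. Every subfamily has $\Phi^*\le\epsilon$.

Consider a deterministic algorithm with at most $N/(a(n+1))$ queries. By Lemma 5.1(a), it returns the same $x$ on all but a fraction $1/(an)$ of the subfamilies. The average of $1-x_j$ over the types is $(n-1)/n$. Hence its average cost is at least
$$(a-1)\epsilon\Big(\frac{n-1}n-\frac1{an}\Big)-\epsilon\ge(\alpha+2)\epsilon.$$
The required guarantee would bound this average by $(\alpha+1)\epsilon$. Averaging over the seed extends the contradiction to randomized algorithms. ∎

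## 6. Applications

### 6.1. Market clearing with a private microgrid

Let $g_0(z)$ be the least internal cost of delivering the exchange $z$. Our bounds then depend on the number of prices but not on the number of internal variables.

The upper bounds also allow unit-commitment decisions. They use only the concave function $V$, and convexifying a compact lower level changes neither $V$ nor the largest payment, which is linear in $y$.

For loss factors $B=\operatorname{diag}(b_1,\dots,b_n)\succ0$, we have $\beta=(b_{\max}-b_{\min})/(b_{\max}+b_{\min})$. With three prices and $\alpha=2$, equal factors require $\tilde\Theta(\epsilon^{-1/2})$ rounds. Unequal factors require $\tilde\Theta(\beta^{5/2}\epsilon^{-3})$ rounds once $\epsilon\le\beta/C_0$.

### 6.2. The linear model with unrestricted prices

The model (1.2) of [14] lies outside Assumption 2.1, because its prices are unbounded. When its data are explicit, it reduces to linear programming for every $B$.

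**Proposition 6.1.** *Let $\Lambda=\mathbb R^n$ and $g_0(z)=d^Tz$. Let $\bar f$ be linear, and let $\mathcal X$ and $\mathcal Y=\{z:H_iz\le h_i,\ i=1,\dots,m\}$ be nonempty polytopes given by inequalities. Then (1.1) can be solved, or shown to have value $+\infty$, with $m+2$ linear programs.*

*Proof.* The prices supporting $y\in\mathcal Y$ are $-d-\sum_i\pi_iH_i^T$, where $\pi\ge0$ is supported on the constraints active at $y$. Hence $\Phi(x)<\infty$ exactly when
$$H_i(Ax-c)+\min\{H_iBy:y\in\mathcal Y,\ H_iy=h_i\}\ge0\qquad(i=1,\dots,m),$$
with $\min\emptyset=+\infty$. In that case $\lambda=-d$ is optimal, and
$$\Phi(x)=\bar f(x)-d^T(Ax-c)-\min_{y\in\mathcal Y}d^TBy.$$
After these $m+1$ minima are computed, one linear program in $x$ remains. ∎

The finiteness condition is the classical facet test for invariance of a polytope under an affine flow [4].

## 7. Conclusions

For a fixed number of prices, we determined up to logarithmic factors how the query cost of globally solving (1.1) depends on the accuracy, the approximation factor and the coupling matrix. When $B=I$ and $\alpha\ge2$, asking only for the minimizing variable improves the attainable factor by exactly $1-1/n$ to leading order.

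Three limitations remain. For $\epsilon/24<\beta<C_0\epsilon$, the bounds of Theorem 2.3 match for bounded $\alpha$ but can differ when $\alpha$ grows. Theorem 2.4 covers only $B=I$ and $\alpha\ge2$. We also count only lower-level queries and do not bound the operator's other computation.

## Appendix A. Proofs of the main results in Section 3

*Proof of Lemma 3.3.* Put a $(\delta/2)$-maximizer of $W$ on $C$ into $P$. It serves every $q$ with $\|q\|\le\delta/4$.

For each $\omega=2^k\delta/4\le\kappa$ with $k\ge0$, equip $\mathbb R^{n-1}\times\mathbb R$ with the Euclidean structure
$$\|(z,w)\|_\omega^2=\omega\|z\|^2+w^2/S.$$
Choose a $\sqrt\delta$-net of the cylinder $\{\|z\|=2\}\times[-S,4S]$ with $O(\sqrt{S/\delta}\,(1+\omega/\delta)^{(n-2)/2})$ points. Project each net point $(o,b)$ onto the hypograph $\{(z,w):z\in C,\ w\le W(z)\}$. The first component of the projection minimizes
$$\omega\|z-o\|^2+(b-W(z))_+^2/S\quad\text{over }C.$$
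This function is $2\omega$-strongly convex and has oscillation $O(1/\delta)$. Lemma 3.2 locates its minimizer within distance $\delta/8$ using $O(L)$ queries. Add the computed point to $P$. The total cost is as claimed.

Now let $\omega\le\|q\|\le2\omega$, and put $Z=(z^*,W(z^*))$. In the inner product $\langle\cdot,\cdot\rangle_\omega$, the vector $N=(-q/\omega,S)$ represents the functional $(z,w)\mapsto w-\langle q,z\rangle$. For some $t\in[1/2,3]$, the point $O=Z+tN$ lies on the cylinder.

Let $O'$ be a net point within $\sqrt\delta$ of $O$, and let $Z'$ be its projection. Since $\langle O'-Z',Z-Z'\rangle_\omega\le0$,
$$t\langle N,Z-Z'\rangle_\omega\le\langle O-O',Z-Z'\rangle_\omega-\|Z-Z'\|_\omega^2\le\delta/4.$$
So the first component of $Z'$ maximizes $W-\langle q,\cdot\rangle$ within $\delta/2$. This function is $4$-Lipschitz, so the computed point loses at most another $\delta/2$. ∎

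## Appendix B. Proofs of the main results in Section 5

*Proof of Lemma 5.3.* Let $\chi(t)=e^t-1-t$. For $t\ge-t_0\ge-1/4$, power series give
$$t^2\le3\chi(t),\qquad t(e^t-1)\ge\tfrac32\chi(t),\qquad\|e^{-tE}-I+tE\|\le\beta^2\chi(|t|)\le e^{t_0}\beta^2\chi(t).$$
Suppose that $\langle b,G\mu\rangle=r$. For another vector $b'$, put
$$\gamma=\langle b,\mu\rangle,\qquad\Gamma(t)=\langle b',e^{-tG}\mu\rangle+rt-\gamma.$$
Using $e^{-tG}=e^{-t}e^{-tE}$ and $\langle b,E\mu\rangle=r-\gamma$, we obtain
$$e^t\Gamma(t)\ge\langle b'-b,\mu\rangle+\big(\tfrac32r-\gamma-e^{t_0}\beta^2\|b'\|\|\mu\|\big)\chi(t)-\beta|t|\,\|b'-b\|\|\mu\|.\tag{B.1}$$
We also use
$$e^{-t}(\chi(t)+d^2)\ge\eta^2/9\qquad\text{if }|t|\ge\eta\text{ or }d\ge\eta,\tag{B.2}$$
which follows by treating $t\le1$ and $t\ge1$ separately.

*Case (i).* Consider the hyperboloid piece
$$\mathcal H=\{v=(v_1,v'):v_1=\sqrt{r+\|v'\|^2},\ \|v'\|\le1/8\}\subset\tfrac14\mathbb B,$$
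and put $b(v)=(v_1,-v')$. The formula $\langle b(\tilde v),v\rangle=r\cosh d(\tilde v,v)$ makes $\mathcal H$ a ball in hyperbolic $(n-1)$-space. Its radius is $\operatorname{arsinh}(1/(8\sqrt r))$, so its volume is $\Omega(r^{-(n-2)/2})$. It therefore contains $\Omega(r^{-(n-2)/2}\eta^{-(n-1)})$ points $v_j$ at mutual hyperbolic distance at least $\eta$. A hyperbolic unit tangent vector at $v$ has Euclidean length at most $\|v\|$, so $\|v_i-v_j\|\le d(v_i,v_j)/4$.

Set $b_j=b(v_j)$, $\ell_j=\langle b_j,\cdot\rangle$ and $\mu_j=k_jv_j$, where $k_j=r/\langle b_j,Gv_j\rangle$. Since $|\langle b_j,Ev_j\rangle|\le r/16$, we have $16/17\le k_j\le16/15$.

Apply (B.1) with $(b,b',\mu)=(b_j,b_i,\mu_j)$ and $d=d(v_i,v_j)$. Here $\gamma=k_jr$, and
$$e^t\Gamma(t)\ge\tfrac8{17}rd^2+\tfrac25r\chi(t)-\tfrac1{15}r|t|d\ge\tfrac r4(\chi(t)+d^2).$$
Together with (B.2), this proves (5.2).

*Case (ii).* There is a unit vector $\mu_0$ with $\|E\mu_0\|=\beta$ and $\langle E\mu_0,G\mu_0\rangle=0$. Otherwise this quadratic form would be definite on the top right singular subspace of $E$. A small change of $s$ from $1$ would then decrease $\|sG-I\|$, contrary to Assumption 2.1(2).

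Put $b_0=E\mu_0/\beta$, so that $\langle b_0,\mu_0\rangle=-\beta$. The vector $w=(\mu_0+\beta b_0)/(1-\beta^2)$ satisfies $\langle w,\mu_0\rangle=1$ and $\langle w,b_0\rangle=0$. For $\xi\perp\mu_0,b_0$ with $\|\xi\|\le t_0$, define
$$b(\xi)=b_0-t_0\big(\xi-\tfrac12\|\xi\|^2w\big),\qquad\mu(\xi)=\mu_0+\xi+\big(\tfrac{t_0}2\|\xi\|^2+s_\xi\big)b_0.$$
Direct calculation gives
$$\langle b(\xi'),\mu(\xi)\rangle=\gamma_\xi+\tfrac{t_0}2\|\xi'-\xi\|^2,\qquad\gamma_\xi=-\beta+s_\xi,$$
$$\langle b(\xi),G\mu(\xi)\rangle=s_\xi\big(1+\langle b(\xi),Eb_0\rangle\big)+O(t_0\beta),$$
where the last error term does not depend on $s_\xi$. For small $t_0$, a choice $s_\xi=O(t_0\beta)$ makes the second expression vanish.

Both $b(\xi)$ and $\mu(\xi)$ have norm $1+O(t_0)$. With $\Delta=\|\xi'-\xi\|$, we also have $\|b(\xi')-b(\xi)\|\le2t_0\Delta$. Apply (B.1) with $r=0$ and $(b,b',\mu)=(b(\xi),b(\xi'),\mu(\xi))$. If $t_0$ is small enough in terms of $\bar\beta$, then
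$$
e^t\Gamma(t)\ge\tfrac{t_0}2\Delta^2+\beta(1-\bar\beta-O(t_0))\chi(t)-3t_0\beta|t|\Delta\ge\tfrac{t_0}4\big(\Delta^2+\beta\chi(t)\big).\tag{B.3}
$$

Let $J$ consist of the pairs $(\xi,m)$, where $\xi$ ranges over a maximal $\sqrt\beta\,\eta$-separated set and $m$ over an $\eta$-grid in $[1,2]$. This set has the required size. Define
$$\ell_{\xi,m}(\lambda)=\frac m8\langle b(\xi),\lambda\rangle+\frac{\beta m^2}{128},\qquad\mu_{\xi,m}=\frac{m\beta}{8|\gamma_\xi|}\,\mu(\xi).$$
The slopes and points have norm at most $1/2$, and
$$\ell_{\xi',m'}(e^{-tG}\mu_{\xi,m})-\ell_{\xi,m}(\mu_{\xi,m})=\frac\beta{64}\Big[\frac{(m-m')^2}2+mm'\frac{\Gamma(t)}{|\gamma_\xi|}\Big].$$
By (B.3), $\Gamma(t)\ge0$. By (B.2) with $d=\Delta/\sqrt\beta$, we have $\Gamma(t)=\Omega(\beta\eta^2)$ if $\xi'\ne\xi$ or $|t|\ge\eta$. The first term in the bracket handles $m'\ne m$. This proves (5.2). ∎

*Proof of Lemma 5.4.* Let $\zeta_1,\dots,\zeta_n$ be the vertices of a regular simplex on the unit sphere of $\mathbb R^{n-1}$. Thus $\langle\zeta_i,\zeta_j\rangle=-1/(n-1)$ for $i\ne j$.

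In each spherical cap $\|\xi-\zeta_j\|\le1/a$, choose a set $\Xi_j$ of $N$ points at mutual distance at least $4\sqrt{re^a}\le1/2$. A volume argument gives the stated $N$. Different caps are more than $1/2$ apart. Define
$$b_\xi=\tfrac14(1,\xi),\qquad\lambda_\xi=\tfrac12(1,-\xi),\qquad u_i=-\frac{2ar(n-1)}n(1,\zeta_i).$$
Then $\langle\lambda_\xi,b_{\xi'}\rangle=\|\xi-\xi'\|^2/16$. For $\xi\in\Xi_j$ and $i\ne j$,
$$0\le-\langle\lambda_\xi,u_j\rangle\le r,\qquad(a-1)r\le-\langle\lambda_\xi,u_i\rangle\le(a+1)r.\tag{B.4}$$

Let $U=\operatorname{conv}\{u_1,\dots,u_n\}$, and let $\mathcal L$ consist of the functions
$$\ell_{\xi,u,t}(\lambda)=\langle e^{-t}b_\xi+(1-e^{-t})u,\lambda\rangle+rt,\qquad\xi\in\textstyle\bigcup_j\Xi_j,\ u\in U,\ t\ge0.$$
For $\xi\in\Xi_j$, form a subfamily $\mathcal L_\xi$ of type $j$ by omitting the indices $(\xi,u,t)$ with $u\ne u_j$. These families are admissible and separated.

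For each $u'\in U$ and $s\ge0$, the family $\mathcal L$ is invariant under replacing a slope $b$ by $e^{-s}b+(1-e^{-s})u'$ and adding $rs$ to the constant term. Letting $s\downarrow0$ shows that every slope active at $\lambda$ satisfies $\langle\lambda,b-u'\rangle\le r$. Hence $\tilde R(u')\le r$. The same argument applies to $\mathcal L_\xi$ with $u'=u_j$.

It remains to examine $\mathcal L_\xi$ at $\lambda_\xi$. By (B.4),
$$\ell_{\xi,u_j,t}(\lambda_\xi)\ge r(t-1+e^{-t})\ge0,$$
with equality at $t=0$. For $\xi'\ne\xi$,
$$\ell_{\xi',u,t}(\lambda_\xi)\ge r\big(e^{a-t}-(a-t)-1\big)\ge0.$$
So $b_\xi\in\partial V_{\mathcal L_\xi}(\lambda_\xi)$. Using (B.4) once more,
$$\tilde R\Big(\sum_ix_iu_i\Big)\ge-\sum_ix_i\langle\lambda_\xi,u_i\rangle\ge(1-x_j)(a-1)r.\qquad∎$$
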